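# Arbitrary Accumulation Continua for Steepest Descent with Rohn's Step Size Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rohn proved that if steepest descent with his step size rule makes steps tending to zero, then its accumulation points are stationary. We show that this cannot be strengthened to convergence, even for polynomials. For each nonempty compact connected set $K\subset[0,1]^d$ we construct a nonnegative polynomial in $O(d)$ variables, of degree bounded in terms of $d$, and an open set of starting points from which the iterates are bounded, the steps tend to zero, and the accumulation set is exactly $K\times\{0\}$. If only one starting point is required for each $K$, a single polynomial serves for all $K\subset[0,1]^d$. The polynomials have unbounded level sets and are tuned to the unit trial step of the rule.

**Key words.** Unconstrained optimization, step size rule, steepest descent, accumulation points

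## 1. Introduction

The steepest descent method for minimizing $f$ over $R^n$ sets $x_{k+1}=x_k-\alpha_kg_k$, where $g_k=\nabla f(x_k)$. The rule of Rohn [1, Rule 2.1] finds $\alpha_k$ by quadratic interpolation. Starting from $\beta_0=1$, it computes

$$\gamma_j=f(x_k-\beta_jg_k)-f(x_k)+\beta_j|g_k|^2,\qquad \beta_{j+1}=\beta_j^2|g_k|^2/(2\gamma_j),$$

and accepts the first $\beta_j$ for which $\gamma_j=0$ or $\beta_j/\beta_{j+1}<2$. Since $\beta_0/\beta_1=2\gamma_0/|g_k|^2$, it returns $\alpha_k=1$ whenever

$$f(x_k-g_k)<f(x_k).\tag{1}$$

By [1, Proposition 3.1], all accumulation points are stationary if $f\in C^1$ and

$$x_{k+1}-x_k\to0.\tag{2}$$

Assumption (2) is needed: for $f(u,v)=u^2+v^2/4$ the rule generates the points $((-1)^k,2^{-k})$. We ask whether the conclusion can be improved. By a theorem of Ostrowski [2], the accumulation set of a bounded sequence satisfying (2) is a continuum, i.e. a nonempty compact connected set. Absil, Mahony and Andrews [3] proved that it is a single point if $f$ is analytic and the steps give a sufficient decrease, as they do under the Armijo rule.

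The published examples of nonconvergent descent known to us use nonanalytic functions. They include the smooth "Mexican hat" of [3], the convex example of Bolte and Pauwels [4] for exact line search, and the $C^2$ spiral of Besançon and Le [5]. Large gradient steps are also known to produce a drift along a manifold of minimizers. In [6] and [7] this drift is essentially a descent on the largest eigenvalue of the Hessian.

We shall show that under Rohn's rule the drift can follow any polynomial vector field, and that any continuum $K\subset[0,1]^d$ can be the accumulation set. Here $f$ is a nonnegative polynomial in $119d+345$ variables, (2) holds, and the starting point is arbitrary in an open set. In Section 2 we construct a polynomial which reproduces a given vector field on a subspace of its minimizers. In Section 3 we construct a field which traces $K$, and prove the main result (Theorem 3.1).

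Several ideas are borrowed. Section 2 is related to the cotangent lift and to Tao's embedding of flows into potential wells [8]. Section 3 uses Branicky's two-phase simulation of a map by a differential equation [9], error correction as in [10], and the storage of a sequence in a real coefficient [11]. Bournez and Pouly [12] found one polynomial differential equation that approximates any continuous function when its initial data are suitably chosen. Our field must in addition tolerate errors in the data and in each step, and its auxiliary variables must tend to zero.

## 2. The polynomial

The idea is as follows. A unit gradient step for $\frac12|P-Q|^2$ exchanges $P$ and $Q$ and preserves the function value. We add terms of higher order so that $P$ and $Q$, while being exchanged, slowly rotate and shrink. The shrinking secures (1), and the rotation drives a further variable $y$.

Let $X$ be a polynomial vector field on $R^m$. For a real $k_0>0$ put $\bar k=k+k_0$. A finite or infinite sequence $y_0,y_1,\dots$ is called a *$k_0$-sequence* of $X$ if

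$$y_{k+1}=y_k+\eta_kX(y_k)+e_k,\qquad \tfrac12\le\bar k\eta_k\le1,\qquad |e_k|\le\eta_k^2.\tag{3}$$

We identify complex numbers with points of $R^2$. A dot denotes the real scalar product and $D$ the Jacobian.

For $c=(t,\zeta)$, with $t$ real and $\zeta$ complex, put

$$\omega=t^{10},\qquad\lambda=(1-\omega^2)(1+i\omega)^2,$$
$$Z(c)=\lambda\zeta\bigl(1-2t^8(|\zeta|^2-t^2)\bigr),\qquad C(c)=(t-t^{41},Z(c)).$$

Note that $|\lambda|=1-t^{40}$ for $|t|\le1$. For $c'=(t',\zeta')$ and $s=(c,y)$ define

$$\rho(c,c')=t^3t'^3\,\mathrm{Im}(\bar\zeta\zeta')\,|\zeta-Z(c')|^2,\qquad\eta(c)=\rho(c,C(c)),$$
$$Y(s)=y+\eta(c)X(y),\qquad T(s)=(C(c),Y(s)),\qquad F(s)=\tfrac12|Y(s)-y|^2.$$

We also need two polynomial maps with values in $R^{8(m+1)}$:

$$a(s)=t^3\,(i\zeta)\otimes(|\zeta|^2,\zeta,1)\otimes\bigl(X(y),-X(y)\cdot Y(s)\bigr),$$
$$b(s)=t^3\,\zeta\otimes\bigl(1,-2Z(c),|Z(c)|^2\bigr)\otimes(y,1).$$

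They are chosen so that

$$a(s)\cdot b(s')=\rho(c,c')\,X(y)\cdot(y'-Y(s)).\tag{4}$$

This gives the identities

$$a\cdot b=0,\qquad Da^T(b\circ T)=-DY^T(Y-y),\qquad Db^T(a\circ T)=0.\tag{5}$$

The first holds because $\rho(c,c)=0$. For the second, differentiate (4) in $s$ and then set $s'=T(s)$, where the last factor vanishes. For the third, observe that $a(s')\cdot b(s)$ contains the factor $|\zeta'-Z(c)|^2$, which vanishes together with its derivatives at $s'=T(s)$.

The objective has the $17m+22$ variables $x=(y,P,Q)$, where $P=(c,A)$, $Q=(\tilde c,B)$, $\tilde c=(\tilde t,\tilde\zeta)$ and $A,B\in R^{8(m+1)}$. Put

$$p=A-a(s),\qquad q=B-b(s),\qquad N=(\tilde c,p,q).$$

All components of $T(s)-s$ are divisible by $t^8$. Hence the equation

$$t^8H=\tilde c\cdot(c-C(c))+p\cdot(b-b\circ T)+q\cdot(a-a\circ T)+\omega\,p\cdot q$$

defines a polynomial $H$, which is $O(|N|)$ on bounded sets. Finally, let

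$$\Psi(y,P,Q)=F+t^8\bigl(H+32^3(1+t^6)^3H^4\bigr),$$
$$f(y,P,Q)=\tfrac12|P-Q|^2+t^4\tilde t^4+\Psi(y,P,Q)+\Psi(y,Q,P).\tag{6}$$

The degree of $f$ is bounded in terms of the degree of $X$.

**Proposition 2.1.** *We have $f\ge0$ everywhere, and $f(y,0,0)=0$ for each $y$.*

*Proof.* The second assertion holds since $t^8$ divides $\Psi$. Put $\mu(t)=t^8/(1+t^6)\le\min\{t^2,t^8\}$ and $u=(1+t^6)H$. Then

$$\Psi=F+\mu(t)(u+32^3u^4)\ge-\mu(t)/32,$$

because $32^3u^4\ge|u|$ when $|u|\ge1/32$. The expression $\frac12(t-\tilde t)^2+t^4\tilde t^4$ is at least $t^2/8$ if $|\tilde t|\le|t|/2$, and at least $t^8/16$ otherwise. It is therefore at least $\mu(t)/16$, and by symmetry at least $(\mu(t)+\mu(\tilde t))/32$. Adding these bounds gives $f\ge0$. ∎

**Proposition 2.2.** *For any $R,k_*>0$ there is an open set $\Omega$ with the following properties.*

*(a) Let $x_0\in\Omega$ and $x_{k+1}=x_k-\nabla f(x_k)$, where $x_k=(y_k,P_k,Q_k)$. There is a $k_0\ge k_*$ such that (1) and (3) hold at each $k$ for which $|y_0|,\dots,|y_k|<R$. If $|y_k|<R$ for all $k$, then $(P_k,Q_k)\to0$.*

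*(b) For each $y_0$ with $|y_0|<R$, the set $\Omega$ contains a point $(y_0,P_0,Q_0)$ for which (a) holds with all $e_k=0$.*

*Proof.* For $t>0$ and $\zeta\ne0$ put

$$\delta=|\zeta|^2/t^2-1,\qquad \chi=\chi_1+i\chi_2=\tilde\zeta\bar\zeta/|\zeta|,$$
$$v=\bigl(\delta^2+\chi_1^2-\chi_1\chi_2+\chi_2^2+|p|^2+|q|^2\bigr)^{1/2}.$$

Thus $v$ is a norm of $(\delta,\chi,p,q)$. Let

$$\Omega=\{x:\ 0<t<t_*,\ \zeta\ne0,\ |\tilde t|<t^{40},\ v<t^{90}\},$$

where $t_*$ is sufficiently small. The $O$-terms below are uniform for $x\in\Omega$ with $|y|\le R+1$, and their constants depend only on $X$ and $R$. In particular, $|N|=O(t^{40})$.

*Step 1: the iteration.* Write $f=\frac12|P-Q|^2+\Phi$, and let $\sigma$ exchange $P$ and $Q$. Since $f\circ\sigma=f$, the gradient step commutes with $\sigma$. Hence $x_k=\sigma^kS^k(x_0)$, where

$$S(x)=\sigma(x-\nabla f(x))=(y-\Phi_y,\ P-\Phi_Q,\ Q-\Phi_P).$$

It suffices to study $S$. A subscript $+$ will denote a value at $S(x)$.

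We have $\nabla\Phi=\nabla(F+t^8H)+O(|N|^3)$, since each remaining term of $\Phi$ is divisible by $H^4$ or $\tilde t^4$. At $N=0$, the gradient of $F+t^8H$ with respect to $s=(c,y)$, for fixed $\tilde c,A,B$, equals

$$\nabla F-Da^T(b-b\circ T)-Db^T(a-a\circ T)=(0,\ y-Y).$$

Here we used (5), its consequence $Da^Tb+Db^Ta=0$, and $\nabla F=DY^T(Y-y)-(0,Y-y)$.

At $c=0$, the maps $a,b$ vanish to order at least 4, and $T(s)-s$ to order at least 11. Therefore $\omega Da$, $\omega Db$, $D(a-a\circ T)$ and $D(b-b\circ T)$ are $O(t^{13})$. With $E=t^{13}(|p|+|q|)+|N|^3$, we obtain

$$c_+=C(c)+O(|N|^3),\qquad y_+=Y(s)+O(E),\qquad \tilde c_+=DC(c)^T\tilde c+O(E).\tag{7}$$

Moreover, $A_+=a(T(s))+(1-\omega)p+O(|N|^3)$, and likewise for $B_+$. Since $s_+=T(s)+O(E)$, this gives

$$p_+=(1-\omega)p+O(E),\qquad q_+=(1-\omega)q+O(E).\tag{8}$$

*Step 2: $S(x)\in\Omega$.* By (7),

$$t_+=t-t^{41}+O(t^{120}),\qquad \tilde t_+=(1-41t^{40})\tilde t+O(t^{90}).\tag{9}$$

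Hence $0<t_+<t$ and

$$|\tilde t_+|\le t^{40}-41t^{80}+O(t^{90})<t_+^{40},$$

since $t_+^{40}=t^{40}-40t^{80}+O(t^{120})$. Next, $1+\delta_+=(1+\delta)(1-2\omega\delta)^2+O(t^{119})$, so that

$$\delta_+=(1-4\omega)\delta+O(\omega tv+t^{119}).$$

The $\tilde\zeta$-component of $DC^T\tilde c$ is

$$(1-2\omega\delta)\bar\lambda\tilde\zeta-4t^8(\zeta\cdot\bar\lambda\tilde\zeta)\zeta.$$

We have $\lambda=1+2i\omega+O(\omega^2)$, and $\zeta/|\zeta|$ is multiplied in one step by a number of the same form. Consequently

$$\chi_+=\chi-4i\omega\chi-4\omega\chi_1+O(\omega tv+t^{119}).$$

The displayed linear part is $(\chi_1,\chi_2)\mapsto(\chi_1,\chi_2)+4\omega(\chi_2-\chi_1,-\chi_1)$. By direct expansion, it multiplies $\chi_1^2-\chi_1\chi_2+\chi_2^2$ by $1-4\omega+O(\omega^2)$. Together with (8), these estimates yield

$$v_+\le(1-\omega+O(\omega t))v+O(t^{119})\le(1-\omega/2)t^{90}<t_+^{90}.$$

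*Step 3: descent.* Replace $x$ by the point with the same $y,t,\tilde t$, with $t\zeta/|\zeta|$ in place of $\zeta$, and with $\tilde\zeta=p=q=0$. This changes $f$ by $O(t^{90})$. At the new point, by (5),

$$|P-Q|^2=(t-\tilde t)^2+t^2+|a|^2+|b|^2,\qquad\Phi=F+O(t^{81}).$$

The functions $\eta$, $F$, $|a|^2$ and $|b|^2$ are polynomials in $t$, $|\zeta|^2$ and $y$. For $|\zeta|=t$ they are divisible by $t^8$. Thus there is a polynomial $\Theta$ such that

$$f(x)=t^2-t\tilde t+t^8\Theta(t,y)+O(t^{80}).\tag{10}$$

The definition of $\eta$ gives

$$\eta(c)=t^6\cdot2\omega t^2\cdot16\omega^2t^2\,(1+O(t))=32t^{40}(1+O(t)).\tag{11}$$

Let $|y|<R$. Then $y_+-y=O(t^{40})$, so (10) applies to both $x$ and $S(x)$. By (9), its first three terms change by $-2t^{42}+O(t^{82})$, $O(t^{81})$ and $O(t^{48})$, respectively. Hence

$$f(S(x))-f(x)=-2t^{42}+O(t^{48})<0,$$

which proves (1).

*Step 4: the sequence.* By (9), $t_+^{-40}=t^{-40}+40+O(t)$. Put $k_0=t_0^{-40}/40$, which exceeds $k_*$ for small $t_*$. Along the orbit of $S$ we get $t_k^{-40}=40\bar k(1+O(t_0))$. By (11), $\eta_k=\eta(c_k)$ satisfies $\bar k\eta_k=\frac45+O(t_0)$. By (7), $e_k=O(t_k^{103})$, so $|e_k|\le\eta_k^2$. This proves (3). Since $(P_k,Q_k)=O(t_k)$, assertion (a) follows.

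For (b), start with $|\zeta|=t\in(0,t_*)$ and $N=0$. By (7) and (8), $N$ remains zero and all $e_k$ vanish. ∎

## 3. Accumulation sets

We now construct a field whose $k_0$-sequences trace a given continuum. Only the statements of Propositions 2.1 and 2.2 will be needed, so the auxiliary letters of Section 2 are free for other uses.

**Proposition 3.1.** *For each $d\ge1$ there are a number $R$ and a vector field $X_\varphi$ on $R^{7d+19}$, polynomial in its argument and in a parameter $\varphi\in R^d$, with the following property. For each continuum $K\subset[0,1]^d$ there are a $\varphi$, a number $k_*$ and a nonempty open set $\mathcal V$ such that every $k_0$-sequence of $X_\varphi$ with $k_0\ge k_*$ and $y_0\in\mathcal V$ stays in $|y|<R$ and, if infinite, has the accumulation set $K\times\{0\}$.*

*Proof. Step 1: encoding $K$.* There are vectors $b_j\in\{0,1\}^d$ whose averages $(b_1+\dots+b_j)/j$ have the accumulation set $K$. This is a classical fact about digit frequencies, and we recall the argument.

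Since $K$ is connected, any two of its points are joined by arbitrarily fine finite chains in $K$. Joining finer and finer nets of $K$ by such chains, we obtain points $a_l\in K$ with $a_{l+1}-a_l\to0$ and with the accumulation set $K$. Consider the sequence whose first term is $a_1$ and whose $j$-th term is $a_l$ for $(l-1)!<j\le l!$. Let $S_j$ be its partial sums, with $S_0=0$. Then $|S_{l!}/l!-a_l|_\infty\le1/l$. For $l!\le j\le(l+1)!$, the average $S_j/j$ lies on the segment from $S_{l!}/l!$ to $a_{l+1}$. So these averages have the accumulation set $K$, and we may take $b_j=\lfloor S_j\rfloor-\lfloor S_{j-1}\rfloor$, coordinatewise. Put

$$\varphi=\tfrac12\sum_{j\ge1}8^{-j}b_j\in[0,1/14]^d.$$

If $j\ge1$ and $|\vartheta-8^j|\le1/10$, then $\varphi_h\vartheta$ differs from $b_{jh}/2$, modulo 1, by at most $1/14+1/140<1/6$. Hence, for $h=1,\dots,d$,

$$\cos2\pi\varphi_h\vartheta\ge\tfrac12\ \text{ if }b_{jh}=0,\qquad\cos2\pi\varphi_h\vartheta\le-\tfrac12\ \text{ if }b_{jh}=1.\tag{12}$$

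*Step 2: a program reading $\varphi$.* Let $M=(M_1,\dots,M_{d+4})$ be a vector of positive integers. Starting from $M^0=(2,1,\dots,1)$, generate $M^1,M^2,\dots$ by the following instructions.

- (i) If $M_3=1$ and $M_1>1$, subtract 1 from $M_1$ and add 1 to $M_2$.
- (ii) If $M_3=1$ and $M_1=1$, add 1 to $M_3$.
- (iii) If $M_3>1$ and $M_2>1$, subtract 1 from $M_2$ and add 8 to $M_1$.
- (iv) If $M_3>1$ and $M_2=1$, subtract 1 from $M_3$, add 1 to $M_4$, and add 1 to each $M_{4+h}$ for which $\cos2\pi\varphi_h(M_1-1)<0$.

Instruction (iv) is executed infinitely often, the $j$-th time with $M_1-1=8^j$. By (12), this execution leaves $M_4=1+j$ and $M_{4+h}=1+b_{1h}+\dots+b_{jh}$. Thus $M_4^l\to\infty$, and the vectors

$$(M_5^l,\dots,M_{d+4}^l)/M_4^l\in[0,1]^d\tag{13}$$

have the accumulation set $K$.

*Step 3: a differential equation running the program.* For $\theta\in[\frac12,\infty)^{d+4}$ define the bounded quantities $\Gamma(\theta)=(s,u,o)$ by

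$$s_j=e^{2\pi i\theta_j},\qquad u_j=1/\theta_j,\qquad o_h=e^{2\pi i\varphi_h(\theta_1-1)}.$$

There is a Lipschitz map $\Pi_0(s,u,o)$, independent of $K$, such that $|\Pi_0|_\infty\le9$ and

$$\theta+\Pi_0(\Gamma(\theta))=M^{l+1}\quad\text{whenever }|\theta-M^l|_\infty\le1/10.\tag{14}$$

To obtain it, replace the test $M_j=1$ by a piecewise linear cutoff equal to 1 for $u_j\ge0.9$ and to 0 for $u_j\le0.6$. Treat the sign test in (iv) in the same way, using $\mathrm{Re}\,o_h$ and (12). Weight the four increments by the corresponding products of cutoffs. Finally, subtract from the $j$-th component a Lipschitz function of $s_j$, bounded by 1, which equals $\vartheta$ at $s_j=e^{2\pi i\vartheta}$ for $|\vartheta|\le1/10$.

Write $\vartheta^\pm=\max\{\pm\vartheta,0\}$ and consider

$$\frac{dr}{d\tau}=4(\sin\tau)^+\bigl(\Pi_0(\Gamma(\theta))-r\bigr),\qquad\frac{d\theta}{d\tau}=\tfrac12(\sin\tau)^-r.\tag{15}$$

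On the convex set where all $\theta_j\ge\frac12$ and $|r|_\infty\le11$, the right-hand side is bounded and Lipschitz, with constants depending only on $d$. Suppose that at $\tau=2\pi l$ we have

$$|\theta-M^l|_\infty\le1/10,\qquad|r|_\infty\le10.\tag{16}$$

During the next half-period, $\theta$ is constant and $r-\Pi_0$ is multiplied by $e^{-8}$. During the following one, $r$ is constant and $\theta$ moves along a segment to $\theta+r$. Since $19e^{-8}<1/100$, it follows from (14) that throughout the period $|r|_\infty\le10$ and $\theta$ is within $1/10$ of the segment $[M^l,M^{l+1}]$ in the maximum norm. At the end of the period,

$$|\theta-M^{l+1}|_\infty\le1/100,\qquad|r|_\infty\le9.01.\tag{17}$$

*Step 4: the polynomial field.* Let $\delta\le1/10$ be a positive number depending only on $d$, to be fixed in Step 6. By the Weierstrass theorem, choose polynomials $V(w)$, $W(w)$ and $\Pi(s,u,o)$, in the real coordinates, which are within $\delta$ of $4(\mathrm{Im}\,w)^+$, $\frac12(\mathrm{Im}\,w)^-$ and $\Pi_0$ whenever all variables have modulus at most 3. With the abbreviation $v=W(w)r$, consider the polynomial system

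$$\dot w=iw,\qquad\dot r=V(w)(\Pi(s,u,o)-r),\qquad\dot s_j=2\pi iv_js_j,\qquad\dot u_j=-v_ju_j^2,$$
$$\dot o_h=2\pi i\varphi_hv_1o_h,\qquad\dot p_h=u_4(v_{4+h}-p_hv_4).\tag{18}$$

If $\dot\theta=v$ and $\dot\tau=1$, then the following quantities, which we call *defects*, are first integrals of (18):

$$we^{-i\tau}-1,\quad s_je^{-2\pi i\theta_j}-1,\quad o_he^{-2\pi i\varphi_h(\theta_1-1)}-1,\quad\frac1{u_j}-\theta_j,\quad\frac{p_h}{u_4}-\theta_{4+h}.$$

Write (18) as $\dot z=G(z)$, $\dot p=L(p,z)$, where $z=(w,r,s,u,o)\in R^{6d+18}$. Let $g\ge1$ be an integer bounding the total degrees of $G$ and $L$, with $\varphi$ counted among the variables. For $y=(p,\varepsilon,\xi)\in R^d\times R\times R^{6d+18}$ define the polynomial field

$$X_\varphi(y)=\bigl(\varepsilon^gL(p,\xi/\varepsilon),\ -\varepsilon^{g+1},\ \varepsilon^{g+1}G(\xi/\varepsilon)-\varepsilon^g\xi\bigr).\tag{19}$$

Let $\mathcal V$ consist of the points with $1/10<\varepsilon<1/6$ for which $z=\xi/\varepsilon$ has $|r|_\infty<10$, and all defects, evaluated at $\tau=0$ and $\theta=M^0$, have modulus less than $\delta/2$. This set is open and nonempty.

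*Step 5: removing the scale $\varepsilon$.* Take a $k_0$-sequence starting in $\mathcal V$, with $k_0$ sufficiently large, and put $\nu_k=\eta_k\varepsilon_k^g$. Then $|\varepsilon_{k+1}-(1-\nu_k)\varepsilon_k|\le\bar k^{-2}$. By induction,

$$\bar k^{-1/4}\le\varepsilon_k\le1/5.$$

Indeed, the upper bound follows from $\sum\bar k^{-2}<1/30$, and the lower one from

$$\varepsilon_{k+1}/\varepsilon_k\ge1-1/(5\bar k)-\bar k^{-7/4}\ge(1+1/\bar k)^{-1/4}.$$

Consequently $\log(\varepsilon_{k+1}/\varepsilon_k)=-\nu_k+O(\bar k^{-7/4})$. For an infinite sequence, $\sum\nu_k<\infty$ would make $\varepsilon_k$ tend to a positive limit, contradicting $\sum\eta_k=\infty$. Hence in that case

$$\sum\nu_k=\infty,\qquad\varepsilon_k\to0.\tag{20}$$

Put $z_k=\xi_k/\varepsilon_k$. While $z_k$ stays in a fixed bounded set, (3) and (19) give

$$z_{k+1}=z_k+\nu_kG(z_k)+O(\bar k^{-7/4}),\qquad p_{k+1}=p_k+\nu_kL(p_k,z_k)+O(\bar k^{-2}).\tag{21}$$

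*Step 6: the errors do not accumulate.* Attach to the sequence variables $\tau$ and $\theta$ which start at $0$ and $M^0$, and increase in the $k$-th step by $\nu_k$ and $\nu_kW(w_k)r_k$. We claim that at every index

$$\min_j\theta_j\ge\tfrac12,\qquad|r|_\infty\le11,\qquad\text{all defects have modulus at most }\delta.\tag{22}$$

Suppose that (22) holds at all indices preceding a given one. At those indices the components of $w,s,u,o$ have modulus at most 3, so (21) applies. Since $\nu_k\le1/\bar k$, the quantities $\theta$, $1/u_j$ and $p$ are $O(\log\bar k)$. Substitute (21) into the defects. The terms linear in $\nu_k$ cancel, and each defect changes in one step by $O(\bar k^{-7/4}\log^3\bar k)$. The total change is $O(k_0^{-1/2})$, which is less than $\delta/2$ for large $k_0$. This proves the last part of (22) at the given index.

At the preceding indices, $(w,s,u,o)$ differs from $(e^{i\tau},\Gamma(\theta))$ by at most $5\delta$ in each component. Thus $(\theta,r)$ makes Euler steps of size $\nu_k$ for (15), with errors at most $C_0\delta\nu_k+O(\bar k^{-7/4})$, where $C_0$ depends only on $d$.

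Let the $l$-th period run from the first index with $\tau\ge2\pi l$ to the first index with $\tau\ge2\pi(l+1)$. Compare $(\theta,r)$ during this period with the solution of (15) on $[2\pi l,2\pi(l+1)]$ having the same initial value. By the discrete Gronwall inequality, their distance is at most

$$C_1\delta+O(k_0^{-3/4}),$$

where $C_1$ depends only on $d$. We first fix $\delta$ with $C_1\delta\le1/40$, then the polynomials of Step 4, and then $k_*$ so large that this distance is at most $1/20$.

By (17), condition (16) now passes from each completed period to the next. Within a period, up to the given index, $|r|_\infty\le10.05$ and $\theta$ is within $3/20$ of $[M^l,M^{l+1}]$. This proves the rest of (22), and the claim follows by induction.

By (22), during the $l$-th period we have

$$p_h=\frac{\theta_{4+h}+\delta'}{\theta_4+\delta''}=\frac{M^l_{4+h}}{M^l_4}+O(1/M_4^l),\qquad|\delta'|,|\delta''|\le\delta.$$

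Hence $p_k$, $z_k$ and $y_k$ are bounded in terms of $d$ alone, which determines $R$. If the sequence is infinite, then by (20) every period is completed and $(\varepsilon_k,\xi_k)\to0$. The accumulation set of $\{p_k\}$ is that of (13), namely $K$. ∎

**Theorem 3.1.** *Let $d\ge1$. Say that a starting point* realizes *$K$ if steepest descent with Rohn's rule, started there, has $\alpha_k=1$ for all $k$, is bounded, satisfies (2), and has the accumulation set $K\times\{0\}$.*

*(a) For each continuum $K\subset[0,1]^d$ there are a polynomial $f\ge0$ in $119d+345$ variables, of degree bounded in terms of $d$, and a nonempty open set of starting points all of which realize $K$.*

*(b) There is one polynomial $f\ge0$ in $136d+345$ variables for which every continuum $K\subset[0,1]^d$ is realized by some starting point.*

*In both cases $f$ vanishes on $K\times\{0\}$.*

*Proof.* (a) Take $X_\varphi$, $R$, $k_*$ and $\mathcal V$ from Proposition 3.1. Define $f$ by (6) with $m=7d+19$, and take $\Omega$ from Proposition 2.2. The set of points $x_0\in\Omega$ with $y_0\in\mathcal V$ is open, and it is nonempty by Proposition 2.2(b).

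Make unit steps from such a point. If $|y_0|,\dots,|y_k|<R$, then $y_0,\dots,y_{k+1}$ is a $k_0$-sequence by Proposition 2.2, so $|y_{k+1}|<R$ by Proposition 3.1. Hence (1) and (3) hold for all $k$. By (1), no gradient vanishes and the rule accepts every unit step. Since $y_{k+1}-y_k\to0$ and $(P_k,Q_k)\to0$, the sequence is bounded and satisfies (2). Its accumulation set is $K\times\{0\}$ by Proposition 3.1.

(b) Append $\varphi$ to $z$, with the equation $\dot\varphi=0$. Then (19) defines a single field on $R^{8d+19}$, independent of $K$. Let $f$ be the corresponding polynomial (6).

Given $K$, choose $\varphi$ and a point of $\mathcal V$ as above, and give the new components of $\xi_0$ the value $\varepsilon_0\varphi$. Use the starting point of Proposition 2.2(b), with $R$ replaced by $R+\sqrt d$. Since $e_k=0$, both $\varepsilon_k$ and the new components are multiplied in each step by $1-\nu_k$, so their ratio remains $\varphi$. The other components therefore form a $k_0$-sequence of $X_\varphi$, and the argument of (a) applies.

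The last assertion follows from Proposition 2.1. ∎

**Comment.** The rule enters only through (1). Hence the theorem also holds for the gradient method with constant step 1, and for any backtracking rule which tries the unit step first and accepts it when $f$ decreases. Replacing $f$ by $\kappa^2f((x-\hat x)/\kappa)$ dilates and translates the iterates, so (a) extends to every continuum in $R^d$. By [3], every bounded steepest descent sequence for these same polynomials converges if the Armijo rule is used.

The stability in (a) concerns the starting point only. At the accumulation points the Hessian of (6) has the eigenvalues 0 and 2, and we make no claim about perturbations of $f$ or of $\beta_0$. The level sets of $f$ are unbounded, and we have not tried to minimize the dimension. The theorem does not concern the conjugate gradient and variable metric methods also treated in [1].

**Example.** A fully explicit nonconvergent instance needs only Section 2. Let $m=2$ and

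$$X(y)=(1-|y|^2)y+iy.$$

For a $k_0$-sequence starting near the unit circle, with $k_0$ large,

$$|y_{k+1}|=|y_k|+\eta_k|y_k|(1-|y_k|^2)+O(\eta_k^2),\qquad\arg y_{k+1}=\arg y_k+\eta_k+O(\eta_k^2).$$

Since $\sum\eta_k=\infty$ and $\sum\eta_k^2$ is small, $|y_k|$ stays near 1 and tends to 1, while the argument tends to infinity with vanishing increments. Thus (6) is a nonnegative polynomial in 56 variables for which, from an open set of starting points, Rohn's rule generates a sequence satisfying (2) whose accumulation set is a circle of global minimizers.
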